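# Lower Bounds for CTL⁺ with Language Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** CTL⁺ is no more expressive than CTL. Gutsfeld, Müller-Olm and Dielitz attached formal languages to its temporal operators. They left open whether, for regular or visibly pushdown languages, the result translates into Extended CTL. We show that it does not, even on finite structures and even if the translation may use arbitrary languages. For a class closed under right quotients, a translation exists iff all its languages are regular and almost prefix-closed. Moreover, over an infinite supply of propositions, CTL⁺ with a single parameter $L$ embeds into a logic with path modalities of bounded arity iff $L$ is regular. Finally, model checking plain CTL⁺ is 2EXPTIME-hard on a fixed visibly pushdown system with one control location. This closes the remaining gaps in their model checking results.

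## 1 Introduction

CTL⁺ allows a Boolean combination of temporal operators under one path quantifier. Emerson and Halpern [6] proved that these combinations can be eliminated, so that CTL⁺ collapses to CTL. Extended CTL [1] equips until and release with a language of action sequences, which selects the positions that the operator inspects. Gutsfeld, Müller-Olm and Dielitz [7] carried this idea over to LTL, CTL\* and CTL⁺.

Their analysis of CTL⁺ leaves room for two improvements. First, for regular and visibly pushdown parameters they argue against a polynomial translation into Extended CTL, but do not decide whether a translation exists. Second, they place model checking against visibly pushdown systems between EXPTIME and 2EXPTIME for deterministic parameters, and note that the problem is open even without parameters.

We show that neither improvement is possible. Whatever languages it uses, Extended CTL cannot say that *some infinite path of $a$-transitions stays in $r$*. More generally, among classes closed under right quotients we determine exactly those for which a translation exists. If the class is also closed under complement, only languages that depend on a bounded prefix of their input remain.

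One could try to restore the collapse by adding modalities to CTL. For finitely many regular parameters, finitely many modalities suffice. Our main lower bound shows that this fails for *every* non-regular language $L$. The formula
$$E(\mathcal Fp_1\land\dots\land\mathcal Fp_n\land\mathcal F^Lg)$$
needs a modality with at least $\log_2 n$ arguments, which is tight up to an additive constant. The bound holds even if modalities may impose non-computable conditions on paths, and even if all $\omega$-regular modalities are available for free.

Sections 2 and 3 fix notation and define the logics. Section 4 gives the translations that do exist, and Section 5 proves the matching inexpressibility results. Section 6 treats model checking. Section 7 discusses earlier work.

## 2 Preliminaries

Let $\Sigma$ be a finite non-empty set of actions. As in [1], the set $AP$ of propositions is countably infinite. A Kripke Transition System (KTS) consists of states labelled by subsets of $AP$, edges labelled by actions, and an initial state. Every state has a successor. Paths are written $s_0a_1s_1a_2\dots$ and are infinite unless stated otherwise. A *line* for a word $w$ consists of $|w|+1$ states joined by edges that spell $w$.

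The left and right quotients of a language $L$ are $u^{-1}L=\{w\mid uw\in L\}$ and $Lu^{-1}=\{w\mid wu\in L\}$. By the Myhill–Nerode theorem, $L\subseteq\Sigma^*$ is regular iff it has finitely many left quotients. We write REG for the regular languages and ALL for all subsets of $\Sigma^*$. All DFA are complete, and a state is *dead* if it cannot reach an accepting state.

We call $L$ *almost prefix-closed* if there is a constant $c$ such that each word of $L$ has at most $c$ prefixes outside $L$. Finite languages and prefix-closed languages are examples.

**Lemma 1.** *A regular language is almost prefix-closed iff every state on a cycle of its minimal DFA is accepting or dead.*

*Proof.* If the condition holds, an accepting run visits each rejecting state at most once. Otherwise, pumping a cycle through a rejecting state that is not dead gives accepted words with arbitrarily many rejected prefixes. ∎

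A pushdown system (PDS) with one control location has rules $\gamma\to\omega$ with $|\omega|\le2$. A rule replaces the top stack symbol, which we write on the right. The system induces a KTS on stack contents, whose labels depend on the top symbol. We label a rule *call*, *int* or *ret* when $|\omega|$ is $2$, $1$ or $0$ respectively. This gives a visibly pushdown system (VPS) in the sense of [7].

## 3 Logics

### 3.1 Extended CTL and CTL⁺

For a class $\mathfrak L$ of languages, the state formulae $\varphi$ and path formulae $\theta$ of $\mathrm{CTL}^+[\mathfrak L]$ are
$$\varphi::=p\mid\neg\varphi\mid\varphi\land\varphi\mid E\theta,\qquad \theta::=\varphi\,\mathcal U^L\varphi\mid\neg\theta\mid\theta\land\theta,$$
where $L\in\mathfrak L\cup\{\Sigma,\Sigma^*\}$. Following [1], a path satisfies $\varphi\,\mathcal U^L\psi$ iff there is $i\ge0$ with $a_1\dots a_i\in L$, $s_i\models\psi$, and $s_j\models\varphi$ for all $j<i$. We abbreviate
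$$\varphi\,\mathcal R^L\psi=\neg(\neg\varphi\,\mathcal U^L\neg\psi),\qquad \mathcal F^L\psi=\mathit{true}\,\mathcal U^L\psi,\qquad \mathcal G^L\psi=\mathit{false}\,\mathcal R^L\psi,$$
and put $\mathcal X=\mathcal F^\Sigma$ and $\mathcal X^a=\mathcal F^{\{a\}}$. An omitted parameter is $\Sigma^*$. A state formula $\varphi$ may be used as the path formula $\mathit{false}\,\mathcal U\varphi$. Plain CTL⁺ is $\mathrm{CTL}^+[\emptyset]$. Extended CTL, written $\mathrm{CTL}[\mathfrak L]$, is the fragment in which $E$ is applied to a single $\mathcal U^L$ or $\mathcal R^L$.

For two logics, $\le$ means that every formula of the first has an equivalent in the second. The relation $\le_{\mathrm{fin}}$ asks for equivalence on finite KTS only. Translations need not be computable.

### 3.2 Path Modalities

A *path modality of arity $k$* is an arbitrary set $W\subseteq(\{0,1\}^k\times\Sigma)^\omega$. For state formulae $\bar\psi=(\psi_1,\dots,\psi_k)$, the *$\bar\psi$-trace* of a path is $(b_0,a_1)(b_1,a_2)\dots$, where $b_i$ lists the truth values of $\bar\psi$ at $s_i$. The formula $E_W(\bar\psi)$ holds at a state iff some path from it has its $\bar\psi$-trace in $W$.

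The logic $\mathrm{TL}(B)$ is built from propositions, Boolean connectives and the modalities in $B$, with arbitrary nesting. The logic $\mathrm{TL}_k$ allows all modalities of arity at most $k$. In particular, $\mathrm{CTL}[\mathrm{ALL}]\le\mathrm{TL}_2$.

A modality has *finite index* if it has finitely many left quotients. This holds for every $\omega$-regular modality.

## 4 Translations for Regular Parameters

As in the translation of Emerson and Halpern, we cut a path at the positions where its obligations are discharged.

**Theorem 1.** *For every finite class $\mathfrak L$ of regular languages there is a finite set $B$ of path modalities with $\mathrm{CTL}^+[\mathfrak L]\le\mathrm{TL}(B)$.*

*Proof.* Let $(Q,\delta,q_0)$ be the product of the minimal DFA for $\mathfrak L\cup\{\Sigma,\Sigma^*\}$, with accepting set $F_L$ for $L$. For a path and $q\in Q$, write $q(i)=\delta(q,a_1\dots a_i)$. The set $B$ consists of the modalities $E\mathcal X^a$ and the following ones, where $q,t\in Q$ and $\kappa=(\kappa_{q'})_{q'\in Q}$ is a family of arguments.

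- $\mathrm{Stay}_q(\kappa)$: some path has $s_i\models\kappa_{q(i)}$ for all $i$.
- $\mathrm{Go}_{q,t}(\kappa,\chi)$: some path has a position $i$ with $q(i)=t$, $s_i\models\chi$, and $s_j\models\kappa_{q(j)}$ for all $j<i$.

By induction and disjunctive normal form, it suffices to translate $E\bigwedge O$, where $O$ is a finite set of until and release formulae whose arguments are already translated. Reading $[\cdot]$ as a truth constant, define:

| $o$ | $\mathrm{keep}_q(o)$ | $\mathrm{end}_q(o)$ |
|---|---|---|
| $\varphi\,\mathcal U^L\psi$ | $\varphi$ | $\psi\land[q\in F_L]$ |
| $\varphi\,\mathcal R^L\psi$ | $\psi\lor[q\notin F_L]$ | $\varphi\land\mathrm{keep}_q(o)$ |

A path satisfies an until formula iff *end* holds at some position and *keep* holds at all earlier ones. It satisfies a release formula iff the same is true or *keep* holds forever.

Put $\kappa^O_q=\bigwedge_{o\in O}\mathrm{keep}_q(o)$. Let $\langle q,O\rangle$ state that some path satisfies all of $O$ when the DFA starts in $q$. Then $\langle q,\emptyset\rangle$ is true, and for $O\ne\emptyset$,
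$$\langle q,O\rangle\equiv\sigma\lor\bigvee_{t\in Q,\ a\in\Sigma,\ O'\subsetneq O}\mathrm{Go}_{q,t}\Big(\kappa^O,\ \bigwedge_{o\in O\setminus O'}\mathrm{end}_t(o)\land\kappa^{O'}_t\land E\mathcal X^a\langle\delta(t,a),O'\rangle\Big).$$
Here $\sigma$ is $\mathrm{Stay}_q(\kappa^O)$ if $O$ contains only release formulae, and false otherwise.

From left to right, choose an end position for each obligation, using $\infty$ for a release that is kept forever. If all are $\infty$, then $\sigma$ holds. Otherwise cut the path at the least one, and let $O'$ contain the obligations that end later. From right to left, concatenate the witnesses. Recursion on $|O|$ now translates $\langle q_0,O\rangle$. ∎

For almost prefix-closed languages, the new modalities can be removed again.

**Theorem 2.** *If every language in $\mathfrak L$ is regular and almost prefix-closed, then $\mathrm{CTL}^+[\mathfrak L]\le\mathrm{CTL}[\mathrm{REG}]$.*

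*Proof.* A formula uses finitely many languages, so the previous construction applies. We must express Go and Stay for $\kappa=\kappa^O$. Note that $\Sigma$ and $\Sigma^*$ are almost prefix-closed. Lemma 1 therefore gives:

$(*)$ If $t\in Q$ lies on a cycle and can reach $F_L$, then $t\in F_L$.

Write $q\sim t$ for mutual reachability, and let $M_{q,t}=\{w\mid\delta(q,w)=t\}$. By $(*)$, $q\sim t$ implies $\kappa_q=\kappa_t$. Hence
$$\mathrm{Go}_{q,t}(\kappa,\chi)\equiv\big([q\sim t]\land E(\kappa_q\,\mathcal U^{M_{q,t}}\chi)\big)\lor\bigvee_{q'\sim q,\ \delta(q',a)\not\sim q}E\big(\kappa_q\,\mathcal U^{M_{q,q'}a}\,\mathrm{Go}_{\delta(q',a),t}(\kappa,\chi)\big).$$
This recursion descends through the strongly connected components, so it terminates.

Stay is needed only when $O$ consists of release formulae. In that case,
$$\mathrm{Stay}_q(\kappa)\equiv\bigvee_{t\text{ on a cycle}}\mathrm{Go}_{q,t}(\kappa,E\mathcal G\kappa_t).$$
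From left to right, every infinite run eventually remains in one component. From right to left, $(*)$ shows that $\kappa_t$ implies $\kappa_{t'}$ for every $t'$ reachable from $t$. ∎

## 5 Expressivity

### 5.1 Non-Regular Parameters

For a language $L$, let
$$\Phi^L_n=E(\mathcal Fp_1\land\dots\land\mathcal Fp_n\land\mathcal F^Lg).$$
If $n>2^k$, then $k$ truth values cannot tell $n$ labels apart. However, the arguments of a modality may be nested formulae that report on the future of a state. We neutralise them by attaching so many side branches that the continuation of the main path adds no information. Non-regularity lets us do this without creating a witness for $\Phi^L_n$.

**Theorem 3.** *Let $L$ be non-regular and $n>2^k$. Let $B$ consist of all path modalities that have arity at most $k$ or finite index. Then no formula of $\mathrm{TL}(B)$ is equivalent to $\Phi^L_n$ on finite KTS.*

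*Proof.* Fix $\varphi\in\mathrm{TL}(B)$. Let $Cl$ contain its subformulae. For each subformula $E_W(\bar\psi)$ with $W$ of finite index, also include $E_{W'}(\bar\psi)$ for all left quotients $W'$ of $W$. The set $Cl$ is finite. The *type* of a state is the set of formulae in $Cl$ that hold there.

*Profiles.* A *branch* $(a,s)$ consists of an action and a state of a finite KTS. To attach it to a state $y$, add a disjoint copy of that KTS and an edge $y\xrightarrow{a}s$.

The *profile* of $(a,s)$ is the set of pairs $(E_W(\bar\psi),b)$, with $E_W(\bar\psi)\in Cl$ and $b$ a bit vector, such that $(b,a)\tau\in W$ for the $\bar\psi$-trace $\tau$ of some path from $s$. The profile of a state is the union of the profiles of its outgoing edges. There are finitely many possible profiles, say $N$.

A state satisfies $E_W(\bar\psi)$ iff its profile contains $(E_W(\bar\psi),b)$, where $b$ lists the values of $\bar\psi$ at that state. By induction on formulae, the label and the profile of a state determine its type.

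For a language $R$, call $(a,s)$ *$R$-safe* if $aw\notin R$ whenever $w$ labels a finite path from $s$ to a $g$-state. Let $P(R)$ be the union of the profiles of all $R$-safe branches. Choose a finite set $Z(R)$ of $R$-safe branches whose profiles already have this union.

*Two similar quotients.* Put $m=nN$. For a word $u$, record for each $w$ with $|w|\le m$ whether $uw\in L$, together with $P((uw)^{-1}L)$. There are finitely many records, but $L$ has infinitely many left quotients. So there are $u,u'$ with the same record and a word $v=v_1v_2\dots v_{|v|}$ such that
$$uv\in L,\qquad u'v\notin L.$$
Equality of the records forces $|v|>m$. For $0\le i\le m$, put
$$R_i=(uv_1\dots v_i)^{-1}L,\qquad R_i'=(u'v_1\dots v_i)^{-1}L,\qquad P_i=P(R_i)=P(R'_i).$$
Choose $I\subseteq\{1,\dots,m\}$ of size $n$ on which $P_i$ is constant.

*Combs.* For $f:I\to\{1,\dots,n\}$, build the comb $C_f$ as follows. Take a line $y_0,\dots,y_{|v|}$ for $v$, followed by an unlabelled state with a self-loop. Label $y_i$ by $p_{f(i)}$ for $i\in I$, label $y_{|v|}$ by $g$, and leave the rest of the line unlabelled. Attach the branches of $Z(R_i)$ to $y_i$ for $0\le i\le m$.

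*Claim. For $0\le i\le m$, the state $y_i$ has profile $P_i$ in $C_f$.*

Consider two variants of $C_f$.

- In $C^\circ$, erase $g$ from $y_{|v|}$. For $i\le m$, every edge leaving $y_i$ is then $R_i$-safe. Since $Z(R_i)$ is attached, $y_i$ has profile exactly $P_i$.
- In $C'$, keep $g$ and attach $Z(R'_i)$ in place of $Z(R_i)$ for all $i\le m$. Since $u'v\notin L$, every edge leaving $y_i$ is $R'_i$-safe. Again $y_i$ has profile exactly $P_i$.

We prove the claim by downward induction on $i$. Suppose it holds for all $j$ with $i<j\le m$. Then each such $y_j$ has the same type in all three structures. Consider a path from $y_{i+1}$ in $C_f$. If it enters an attached branch, its copy in $C^\circ$ has the same actions and types. Otherwise it follows the line to the end, and its copy in $C'$ has the same actions and types.

Thus the profile of the edge from $y_i$ to $y_{i+1}$ in $C_f$ is contained in the union of its profiles in $C^\circ$ and $C'$, hence in $P_i$. The branches of $Z(R_i)$ contribute exactly $P_i$. This proves the claim.

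Consequently there are types $T_1,\dots,T_n$, independent of $f$, such that $y_i$ has type $T_{f(i)}$ for each $i\in I$. The types of all other states of $C_f$ do not depend on $f$.

*The two structures.* Form $\mathcal K^+$ from the combs of all functions $f$ by merging their states $y_0$ into one state $x$. Then add a *stem*: an unlabelled line for $u$ from the initial state to $x$. Form $\mathcal K^-$ in the same way from the non-surjective functions. Both structures are finite. In both, $x$ has profile $P_0$ and hence the same type.

The line of a bijection witnesses $\mathcal K^+\models\Phi^L_n$. In $\mathcal K^-$, a path that enters an attached branch violates $\mathcal F^Lg$: it has not met $g$ before, and the branch is safe for the quotient of $L$ reached at that point. Every other path follows a whole line and misses some $p_j$. So $\mathcal K^-\not\models\Phi^L_n$.

It remains to show that corresponding stem states agree on all of $Cl$. We use induction on formulae, where only $E_W(\bar\psi)$ needs an argument. By the induction hypothesis, the finite $\bar\psi$-trace $\rho$ from the given stem state up to $x$ is the same in both structures.

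If $W$ has finite index, the formula holds at that state iff $E_{\rho^{-1}W}(\bar\psi)$ holds at $x$. This is determined by the type of $x$.

Otherwise $W$ has arity at most $k$. Since $n>2^k$, there are $j\ne j'$ such that $T_j$ and $T_{j'}$ agree on $\bar\psi$. Given $f$, replace every value $j$ by $j'$. The resulting function is non-surjective, and its comb has the same $\bar\psi$-traces as $C_f$. So $x$ has the same set of $\bar\psi$-traces in both structures.

Hence $\varphi$ does not distinguish $\mathcal K^+$ from $\mathcal K^-$. ∎

Together with Theorem 1, this characterises regularity in terms of CTL⁺.

**Corollary 1.** *For a finite class $\mathfrak L$ of languages, the following are equivalent.*

1. *Every language in $\mathfrak L$ is regular.*
2. *$\mathrm{CTL}^+[\mathfrak L]\le\mathrm{TL}(B)$ for some finite $B$.*
3. *$\mathrm{CTL}^+[\mathfrak L]\le_{\mathrm{fin}}\mathrm{TL}_k$ for some $k$.*

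The bound on the arity is almost exact.

**Corollary 2.** *For non-regular $L$, the least $k$ such that $\mathrm{TL}_k$ expresses $\Phi^L_n$ satisfies $\lceil\log_2n\rceil\le k\le\lceil\log_2(n+1)\rceil+1$.*

*Proof.* The lower bound is Theorem 3. For the upper bound, take a disjunction over all covers of $\{p_1,\dots,p_n\}$ by distinct subsets $X_1,\dots,X_\ell$ with $\ell\le n$. Give a state the number $j$ if its label meets $\{p_1,\dots,p_n\}$ in exactly $X_j$, and the number $0$ if there is no such $j$. The bits of this number are propositional formulae. A single modality, applied to these bits and to $g$, can state that $1,\dots,\ell$ all occur and that $\mathcal F^Lg$ holds. ∎

### 5.2 Regular Parameters

A regular language has too few quotients for the previous argument. We instead use *levelled structures* $\mathcal K_N$, in which an infinite path resembles a long finite descent.

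Their states include the pairs $(j,h)$ with $j\in\mathbb Z_m$ and *level* $h\in\{0,\dots,N,\infty\}$. The label of $(j,h)$ depends only on $j$. There is a *forward edge* $(j,h)\to(j+1,h')$ whenever $h'<h$ or $h=h'=\infty$, and its action depends only on $j$. All further edges will be independent of the level of their source, and will persist when the level of their target is changed to $\infty$.

A formula has *threshold* $t$ if, for each $N$ and $j$, it has the same truth value at all $(j,h)$ with $h\ge t$. Propositions have threshold $0$, and Boolean connectives preserve a common threshold. Call a forward edge *steady* if both its ends have level $\infty$. For a given $t$, we use two operations on paths.

- *Raising* replaces every level $\ge t$ by $\infty$. The result is again a path.
- Suppose a raised path begins with $\ell$ steady edges, and $t+\ell\le h\le N$. *Lowering* this stretch gives its states the levels $h,h-1,\dots,h-\ell$. If the next edge is not steady, it is still available afterwards.

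Both operations preserve the actions and the truth values of formulae with threshold $t$.

**Theorem 4.** *Suppose a DFA for $L$ has a reachable rejecting state that lies on a cycle and has an accepting immediate successor. Then no formula of $\mathrm{CTL}[\mathrm{ALL}]$ is equivalent to $\Psi=E(\mathcal Gr\land\mathcal G^Lp)$ on finite KTS.*

*Proof.* Let $u$ lead to that state, let $v=v_1\dots v_m$ label the cycle, and let the action $b$ lead to the accepting successor. Define $\mathcal K_N$ as follows, where $0\le j<m$.

- The state $(j,h)$ carries $r$. It carries $p$ iff $uv_1\dots v_j\in L$. In particular, $(0,h)$ lacks $p$.
- The forward edges from $(j,h)$ have action $v_{j+1}$.
- There is a *reset edge* $(0,h)\xrightarrow{b}(0,\infty)$ for every $h$.
- One further state, the *hub*, is unlabelled. It has edges to and from every $(j,h)$ with every action.

Put a line for $u$ in front of $(0,h)$, and label its new states by $p$ and $r$. If $h=\infty$, the steady path witnesses $\Psi$ at the start of this line. If $h$ is finite, a path satisfying $\mathcal Gr$ avoids the hub and must eventually take a reset edge. The first such edge completes a word $uv^ib\in L$ and enters a state without $p$. So $\Psi$ fails.

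We can remove the line from the argument. Fix a label and an action $a$, and consider a state with this label and a single outgoing edge, with action $a$. For each $\varphi\in\mathrm{CTL}[\mathrm{ALL}]$ there is $\varphi'\in\mathrm{CTL}[\mathrm{ALL}]$ that holds at the successor iff $\varphi$ holds at the state. Propositions become constants, Boolean connectives are kept, and
$$\begin{aligned}
(E(\varphi\,\mathcal U^M\psi))'&=([\varepsilon\in M]\land\psi')\lor(\varphi'\land E(\varphi\,\mathcal U^{a^{-1}M}\psi)),\\
(E(\varphi\,\mathcal R^M\psi))'&=([\varepsilon\notin M]\lor\psi')\land(\varphi'\lor E(\varphi\,\mathcal R^{a^{-1}M}\psi)).
\end{aligned}$$
An equivalent of $\Psi$ would therefore yield one formula that separates $(0,\infty)$ from $(0,N)$ in every $\mathcal K_N$. We exclude this by showing that every formula of $\mathrm{CTL}[\mathrm{ALL}]$ has a threshold. Let $\varphi$ and $\psi$ have threshold $t$. We may assume $N\ge t$.

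**Case $E(\varphi\,\mathcal U^M\psi)$.** Suppose the formula holds at some $(j,h)$ with $h\ge t$. Raising gives a finite witness from $(j,\infty)$ that uses only the hub and the levels $0,\dots,t-1,\infty$. This finite substructure does not depend on $N$. The length of a shortest witness inside it depends only on $j$ and on which of its states satisfy $\varphi$ and $\psi$. There are finitely many possibilities, so this length has a bound $\ell$ independent of $N$. Lowering the initial steady stretch gives a witness from $(j,h')$ for every finite $h'\ge t+\ell$. Thus $t+\ell$ is a threshold.

**Case $E(\varphi\,\mathcal R^M\psi)$.** Suppose the formula holds at some $(j,h)$ with $h\ge t$, and let $\pi$ be a raised witness. We construct a witness from $(j,h')$ for every finite $h'\ge t+m$, using the first of the following alternatives that applies.

1. One of the first $m$ edges of $\pi$ is not steady. Lower the initial steady stretch and then follow $\pi$.
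2. The formula $\varphi$ holds at a position $i\le m$. Lower $\pi$ up to position $i$ and continue arbitrarily.
3. We have $a_1\dots a_i\notin M$ for some $1\le i\le m$. Lower $\pi$ up to position $i-1$, visit the hub at position $i$, and rejoin $\pi$ at position $i+1$, keeping all actions. Position $i$ does not require $\psi$, and $\varphi$ was false there on $\pi$. So the new path is a witness.
4. Otherwise $\psi$ holds at positions $1,\dots,m$ of $\pi$. These cover all of $\mathbb Z_m$, so $\psi$ holds at every state of level $\ge t$. From $(j,h')$, descend one level per step until the first component is $0$, and then take reset edges forever. This path satisfies $\psi$ throughout.

Thus $t+m$ is a threshold. ∎

For $\Sigma=\{a,b\}$ and $L=\Sigma^*b$, we can take $u=\varepsilon$ and $v=a$. Then $p$ holds nowhere, which proves the claim about infinite $a$-paths from the introduction. Over any alphabet, the theorem applies to the language of all words of even length. This answers the translation question of [7].

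**Corollary 3.** *If $\mathfrak L$ contains the language of all words of even length, then $\mathrm{CTL}^+[\mathfrak L]\not\le_{\mathrm{fin}}\mathrm{CTL}[\mathrm{ALL}]$. In particular, Extended CTL⁺ is strictly more expressive than Extended CTL for the regular, visibly pushdown, deterministic context-free and context-free languages.*

Under a mild closure assumption, Theorems 3 and 4 show that Theorem 2 is optimal.

**Theorem 5.** *Let $\mathfrak L$ be closed under right quotients by words. The following are equivalent.*

1. *Every language in $\mathfrak L$ is regular and almost prefix-closed.*
2. *$\mathrm{CTL}^+[\mathfrak L]\le\mathrm{CTL}[\mathrm{REG}]$.*
3. *$\mathrm{CTL}^+[\mathfrak L]\le_{\mathrm{fin}}\mathrm{CTL}[\mathrm{ALL}]$.*

*Proof.* Theorem 2 shows that (1) implies (2), and (2) clearly implies (3). Assume (3) and let $L\in\mathfrak L$. By Theorem 3 with $k=2$ and $n=5$, $L$ is regular.

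Suppose $L$ is not almost prefix-closed. By Lemma 1, its minimal DFA has a rejecting state $q$ on a cycle that is not dead. Let $bz$, with $b\in\Sigma$, be a shortest word accepted from $q$. Make a state accepting iff $z$ is accepted from it in the original DFA. The new DFA recognises $Lz^{-1}\in\mathfrak L$. Its state $\delta(q,b)$ is accepting, while $q$ is rejecting by minimality of $bz$. Theorem 4 now contradicts (3). ∎

**Corollary 4.** *Let $\mathfrak L$ be closed under right quotients and complement. Then $\mathrm{CTL}^+[\mathfrak L]\le\mathrm{CTL}[\mathrm{ALL}]$ iff for each $L\in\mathfrak L$ there is $c$ such that membership of a word of length $\ge c$ depends only on its first $c$ letters.*

*Proof.* Such languages are regular and almost prefix-closed. Conversely, if the translation exists, Theorem 5 and Lemma 1 apply to both $L$ and its complement. So acceptance cannot change once the minimal DFA has visited a state on a cycle. With $c$ states, this happens within $c$ steps. ∎

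The same kind of structure shows that Corollary 1 needs the class to be finite.

**Theorem 6.** *For every $k$, $\mathrm{CTL}^+[\mathrm{REG}]\not\le_{\mathrm{fin}}\mathrm{TL}_k$.*

*Proof.* Take $m>2^k$, and let $M_j$ contain the words whose length is $j$ modulo $m$. Use a levelled structure with a single action, in which $(j,h)$ has label $\{p_j\}$. Besides the forward edges, it has all edges $(j,h)\to(j',h')$ with $j'\ne j+1$. The formula $E\bigwedge_{j\in\mathbb Z_m}\mathcal G^{M_j}p_j$ requires an infinite path of forward edges. It therefore separates $(0,\infty)$ from $(0,N)$ for every $N$.

We show that every formula of $\mathrm{TL}_k$ has a threshold. Let $\bar\psi$ consist of at most $k$ formulae with threshold $t$. There are $i\ne i'$ such that $(i,\infty)$ and $(i',\infty)$ agree on $\bar\psi$. Let $h\ge t+m$ be finite. States of level $\infty$ have edges to all states, so every $\bar\psi$-trace from $(j,h)$ is also one from $(j,\infty)$.

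Conversely, take a raised path from $(j,\infty)$. If one of its first $m$ edges is not steady, lower the initial steady stretch. Otherwise it visits $(i,\infty)$ at one of the positions $1,\dots,m$. Lower the part before this visit, and visit $(i',\infty)$ instead. In both cases we obtain a path from $(j,h)$ with the same trace. So every formula $E_W(\bar\psi)$ has threshold $t+m$. ∎

## 6 Model Checking

The 2EXPTIME upper bound of [7] is already attained without parameters and with the system held fixed.

**Theorem 7.** *There is a fixed VPS with one control location against which model checking plain CTL⁺ is 2EXPTIME-hard.*

*Proof.* Alternating exponential space equals 2EXPTIME [5]. Fix an alternating machine for a 2EXPTIME-complete language, in the following standard form.

- Each state has a *kind*: existential, universal or accepting. Each configuration has a left and a right successor.
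- On input $x$, configurations are words $c_0\dots c_{2^n-1}$ over a fixed alphabet $C$, where $n\ge2$ is polynomial in $|x|$. Exactly one cell carries the head and the state. The two border cells are blank and are never visited.
- For $0<i<2^n-1$, cell $i$ of the successor in direction $d$ is $f_d(c_{i-1},c_i,c_{i+1})$, for fixed functions $f_d$.
- The input is accepted iff there is a finite computation tree with accepting leaves, one successor at each existential node and both at each universal node.

*Encoding.* A configuration is written as the *row*
$$\triangleright\ \langle0\rangle c_0\ \langle1\rangle c_1\dots\langle2^n-1\rangle c_{2^n-1}\ \triangleleft,$$
where $\langle i\rangle$ is an $n$-bit address. All letters of a row carry the same *tag*, which has three parts:

- the *class*, that is, the row number modulo $3$;
- the *direction* in which the row was reached, or *init* for the first row;
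- the kind of its state.

The tagged letters form a fixed alphabet $A$. A computation is encoded by a bottom letter $\bot$ followed by its rows.

*The system.* Stack symbols are pairs $(y,\mu)$ with $y\in A\cup\{\bot\}$ and a *mode* $\mu\in\{\mathit{new},\mathit{half},\mathit{done},\mathit{look},\mathit{mark}\}$. Call $y$ a *fork* if it is a $\triangleleft$ of universal kind, and a *leaf* if it is a $\triangleleft$ of accepting kind. The initial stack is $(\bot,\mathit{new})$. With $z$ ranging over $A$, the rules are:

| Rule | Condition |
|---|---|
| $(y,\mathit{new})\to(y,\mathit{done})(z,\mathit{new})$ | $y$ is neither a fork nor a leaf |
| $(y,\mathit{new})\to(y,\mathit{half})(z,\mathit{new})$ | $y$ is a fork and $z$ has direction left |
| $(y,\mathit{half})\to(y,\mathit{done})(z,\mathit{new})$ | $y$ is a fork and $z$ has direction right |
| $(y,\mathit{new})\to\varepsilon$ | $y$ is a leaf |
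| $(y,\mathit{done})\to\varepsilon$ and $(y,\mathit{look})\to\varepsilon$ | $y\ne\bot$ |
| $(y,\mu)\to(y,\mathit{look})$ and $(y,\mu)\to(y,\mathit{mark})$ | none |

Propositions reveal all components of the top symbol. In a reachable stack, all symbols below the top have mode *half* or *done*. The *word* of a stack is obtained by forgetting the modes.

The finite paths from $(\bot,\mathit{new})$ to $(\bot,\mathit{done})$ that avoid *look* and *mark* are exactly the depth-first traversals of certain finite trees. These trees have root $\bot$, and their other nodes carry letters of $A$. A fork has two children, with directions left and right. A leaf letter has none, and every other letter has one. The words seen during a traversal are the root-to-node words of its tree.

*Reading the stack.* A *word formula* is one whose truth on reachable stacks depends only on their words. If $\alpha$ is a word formula, so is
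$$\ominus\alpha=E\mathcal X\big(\mathit{look}\land E\mathcal X((\mathit{half}\lor\mathit{done})\land\alpha)\big).$$
It says that the last letter is not $\bot$ and that $\alpha$ holds once this letter is deleted.

Using $\ominus^j$ for $j\le2n+2$, a word formula $\chi_0$ of polynomial size checks the following at the last letter.

- The letter is of the sort that the row format requires at this point.
- A completed address is zero after $\triangleright$, and otherwise exceeds the previous address by one.
- Tags are constant within a row. The first row has class $0$ and direction *init*. Each later row has the next class and direction left or right.
- Border cells are blank, and a state occurring in a cell has the kind given by the tag.
- Cells with direction *init* agree with the initial configuration on $x$.

It remains to compare consecutive rows. For a class $e$ and a word formula $\beta$, put
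$$\Theta_e(\beta)=(\neg\mathit{new}\land\neg\mathit{mark}\land\neg\mathit{class}_{e+1})\ \mathcal U\ (\mathit{mark}\land\beta).$$
Consider a correctly formatted stack that ends in a row of class $e$ and has top mode *look*. A path from it that satisfies $\Theta_e(\mathit{true})$ makes no call before its first *mark*, since a call produces *new*. Nor does it enter a row of class $e+1$, which equals $e-2$ modulo $3$. Its first *mark* therefore selects a prefix of the word, and if that prefix ends in class $e-1$, it ends in the immediately preceding row. Conversely, every prefix ending in that row can be selected by popping down to it. On one such path, all formulae $\Theta_e(\beta)$ evaluate $\beta$ at the same selected prefix.

Let $\chi_1$ state the following for every class $e$ and direction $d\ne\mathit{init}$. If the last letter is a cell with class $e$, direction $d$ and address $i\ge2$, then
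$$\bigvee_{c,c',c''\in C}\Big(\ominus^{n+1}f_d(c,c',c'')\land E\mathcal X\Big(\mathit{look}\land E\big(\Theta_e(\beta)\land\bigwedge_{j=1}^n(\ominus^j\mathit{one}\leftrightarrow\Theta_e(\ominus^j\mathit{one}))\big)\Big)\Big).$$
Here *one* is the proposition for the address bit $1$, and
$$\beta=\mathit{class}_{e-1}\land c''\land\ominus^{n+1}c'\land\ominus^{2n+2}c.$$
The conjunct $\Theta_e(\beta)$ selects a cell of the preceding row, and the $n$ equivalences force its address to be $i$. So $\chi_1$ says that cell $i-1$ of the current row is obtained by applying $f_d$ to cells $i-2,i-1,i$ of the preceding row.

Hence a word that starts with $\bot$ and ends with $\triangleleft$ encodes a computation on $x$ iff all its non-empty prefixes satisfy $\chi_0\land\chi_1$. Every root-to-node word of a finite tree is a prefix of a root-to-leaf word. It follows that the initial stack satisfies
$$E\big((\chi_0\land\chi_1\land\neg\mathit{look}\land\neg\mathit{mark})\ \mathcal U\ (\bot\land\mathit{done})\big)$$
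iff there is an accepting computation tree for $x$. Here $\bot$ denotes the proposition for the bottom letter. This formula is in plain CTL⁺ and is computable in polynomial time. ∎

By [7, Sections 7.2 and 7.3], model checking Extended CTL\* is in 2EXPTIME for visibly pushdown parameters against VPS, and for regular parameters against PDS. Theorem 7 therefore settles the cases left open there.

**Corollary 5.** *Model checking CTL⁺ is 2EXPTIME-complete in the following settings:*

1. *against VPS or PDS, without parameters or with parameters given by DFA;*
2. *against VPS, with parameters given by deterministic visibly pushdown automata.*

## 7 Conclusion and Related Work

Once temporal operators carry languages, Boolean combinations of them add expressive power. Finitely many regular parameters can be absorbed by finitely many new modalities, whereas a single non-regular parameter forces unbounded arity. Two questions remain. We have no exact criterion for translation into Extended CTL when a class of regular languages is not closed under right quotients. Also, our arity bounds use a growing number of propositions, and we do not know whether a fixed number suffices. The separations from Extended CTL use at most six.

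The closest work is [7], which also derives a separation for deterministic context-free parameters from the undecidability of model checking. That argument concerns computable translations and does not extend to regular or visibly pushdown parameters. Axelsson et al. [1] showed that fairness escapes Extended CTL for all languages, using a threshold induction related to that of Section 5.2. Their separating formula nests temporal operators and is not a CTL⁺ formula. For plain CTL⁺, the known lower bounds concern the size of the translation [2, 13]. Latte and Lange [10] study different logics, in which languages restrict the path quantifiers.

Section 4 adapts the decomposition of Emerson and Halpern [6]. The obstruction in Section 5.2 is in the spirit of Berman and Paterson's theorem that tests strengthen PDL [3]. Latte [9] discusses saturating a structure with harmless side branches, and uses this at the root to eliminate outermost universal subformulae of test-free PDL. Theorem 3 saturates along a path and compares two quotients of $L$, which handles all nesting levels at once. Rabinovich and Maoz [11] proved that CTL\* has no finite base of modalities, and Rabinovich and Schnoebelen [12] proved the same for ECTL⁺. Both logics have nested path operators, such as fairness, which are absent here.

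For pushdown systems, Walukiewicz [14] proved CTL model checking EXPTIME-complete, and Bozzelli [4] proved CTL\* model checking 2EXPTIME-complete. The depth-first traversal in Theorem 7 follows that line of work. Comparing addresses within one CTL⁺ path formula goes back to the satisfiability lower bound of Johannsen and Lange [8].
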